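# GIFAIR-ACT: An Accelerated Linear Rate for Group and Individual Fairness in Federated Learning with Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

The GIFAIR-FL objective of Yue, Nouiehed and Al Kontar penalizes absolute differences between group losses. It is nonsmooth, and its subgradients depend on the losses of all devices. We propose `GIFAIR-ACT` (**A**cceleration with **C**ached **T**angents), which minimizes this objective without smoothing while contacting only a random subset of devices in each round. Suppose that $S$ of $K$ equally weighted devices participate, that the losses are strongly convex with condition number $\kappa$, and that the penalty is a fixed fraction of its admissible maximum. With exact gradients, the method reaches accuracy $\epsilon$ in $O\big((K/S+\sqrt{K\kappa}/S+\sqrt\kappa)\log(1/\epsilon)\big)$ rounds. This saves a factor of up to $\sqrt K$ in device contacts over the best previous bound. We prove that the exponent is optimal among span methods. With stochastic gradients, the additional error is optimal for a bounded number of groups. No bound on gradients or heterogeneity is assumed.

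## 1. Introduction

A model trained by federated learning (FL) can perform well on average and still serve some users poorly. Yue, Nouiehed and Al Kontar (2023) address this with `GIFAIR-FL`, which adds the pairwise absolute differences of the group losses to the training objective. Their main result states an $O(E^2/T)$ rate for strongly convex losses, under full or partial participation. Here $E$ is the number of local steps per round and $T$ is the total number of steps.

Two features make this objective hard to optimize. First, it has a kink wherever two groups have equal loss, and the penalty is designed to reach such points. Second, the weight of a device depends on the rank of its group's loss. A server that hears from only a few devices does not know these ranks. Existing linear rates avoid the difficulty by contacting every device in every round, by smoothing the penalty, or by excluding ties at the optimum.

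**Contribution:** We show that none of these three measures is needed.

- Theorem 1 gives an accelerated linear rate plus an $O(1/T)$ noise term under random participation. It covers every admissible penalty and both group and individual fairness, and it drops the bounded-gradient assumption.
- Corollary 2 removes the noise term for finite local datasets.
- Theorem 2 gives lower bounds. When the penalty is a fixed fraction of its maximum, they match the exponent for any number of groups, and the noise term for a bounded number of groups.

**Organization:** Section 2 describes the problem and earlier work. Section 3 presents the method, its guarantees and its limitations. Section 4 concludes. The main proofs are in the Appendix.

## 2. Background

**Notation:** There are $K$ devices, with losses $F_k$ and positive weights $p_k$ that sum to one. They are partitioned into $d\ge2$ groups $\mathcal A_1,\dots,\mathcal A_d$, and $s_k$ is the group of device $k$. Individual fairness is the case $d=K$. Parameters lie in $\mathbb R^n$ or in $\ell^2$. The number of communication rounds is $C$.

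**Brief background on `GIFAIR-FL`:** With $L_i=|\mathcal A_i|^{-1}\sum_{k\in\mathcal A_i}F_k$, the objective is

$$
H(\theta)=\sum_{k}p_kF_k(\theta)+\lambda\sum_{i<j}|L_i(\theta)-L_j(\theta)|,\qquad 0\le\lambda<\lambda_{\max}=\min_k\frac{p_k|\mathcal A_{s_k}|}{d-1}. \tag{1}
$$

We write $\rho=\lambda/\lambda_{\max}$ and $\delta=1-\rho$. The experiments of Yue et al. use $\rho\le0.9$. The minimizer of $H$ is $\theta^*$, and $H^*=H(\theta^*)$.

Theorems 1 and 2 in the arXiv version of Yue et al. bound the error by a quantity of order $L\xi/(\delta^2\mu^2T)$. Here $T=CE$, and $L$ and $\mu$ are the smoothness and strong convexity constants. The factor $\xi$ contains $8(E-1)^2G^2$, where $G$ bounds the stochastic gradients. It also contains $2\Gamma_{\max}/\eta^{(t)}$, where $\Gamma_{\max}$ measures heterogeneity. The step size $\eta^{(t)}$ is of order $1/t$, so the displayed bound tends to zero only when $\Gamma_{\max}=0$. As the authors note, their analysis also requires exact ranks in every round. We do not use those theorems.

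### 2.1. Literature Overview

**Robust and fair FL:** Objective (1) is a maximum of weighted averages of the $F_k$, as in agnostic FL (Mohri et al. 2019). With full participation and exact gradients, `Scaff-PD` (Yu et al. 2023) attains squared distance $O(1/C^2)$. Lan and Zhang (2023), building on Nesterov (2004, Section 2.3), attain $O(\sqrt\kappa\log(1/\epsilon))$ rounds, where $\kappa=L/\mu$. They do so by linearizing all the losses inside the maximum in every round. This is the best guarantee for (1) that we know of, and the closest earlier work.

**Spectral risks:** For $d=K$ and equal weights, (1) is a spectral risk, for which there are methods that sample one loss at a time. `Prospect` and `DRAGO` (Mehta et al. 2024a,b) converge linearly on a smoothed objective, at rates that deteriorate as the smoothing vanishes. `Prospect` also covers the unsmoothed problem when the losses are distinct at the optimum. `SOREL` (Ge and Jiang 2024) allows ties but has a sublinear rate.

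**Accelerated finite sums:** For $\lambda=0$, our exponent is already achieved by minibatch `Katyusha` (Allen-Zhu 2018). We borrow several tools from this literature.

- Stored tangents come from `MISO` (Mairal 2015), and their damped averaging from Bietti and Mairal (2017).
- Stored gradients as control variates come from `SAGA` (Defazio et al. 2014).
- Our pull towards past query points is related to the negative momentum of `Katyusha`, the gradient extrapolation of Lan and Zhou (2018), and the primal regularizer of `DRAGO`.
- Measuring model error by Bregman divergences is the idea behind relative smoothness (Lu et al. 2018).

**Features of `GIFAIR-ACT`:** The table counts device contacts for equal weights, exact gradients and fixed $\rho<1$. In the first two rows, $\epsilon$ bounds the squared distance to $\theta^*$ and other problem constants are suppressed.

| Method | Participation | Device contacts |
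|---|---|---|
| `Scaff-PD` | full | $O(K/\sqrt\epsilon)$ |
| `SOREL` ($d=K$) | sampling, with repeated full passes | $\tilde O(K/\sqrt\epsilon)$ |
| Lan and Zhang | full | $O(K\sqrt\kappa\log(1/\epsilon))$ |
| `GIFAIR-ACT` | any $S\le\sqrt K$, after one initial pass | $O((K+\sqrt{K\kappa})\log(1/\epsilon))$ |

## 3. `GIFAIR-ACT`: A Fair Global Model from Cached Tangents

Put $f_k=F_k-\frac\mu2\|\cdot\|^2$ and $f=(f_1,\dots,f_K)$. For $y\in\mathbb R^K$ with group means $\bar y_i$, define the seminorm

$$\Omega(y)=\lambda\sum_{i<j}|\bar y_i-\bar y_j|.$$

Adding a constant to every coordinate leaves $\Omega$ unchanged. Hence $H=\langle p,f\rangle+\Omega(f)+\frac\mu2\|\cdot\|^2$.

The server keeps one affine function per device. For such a table $m=(m_1,\dots,m_K)$, it can evaluate the $\mu$-strongly convex function

$$
\psi[m](x)=\Omega(m(x))-\rho\langle p,m(x)\rangle+\tfrac\mu2\|x\|^2
$$

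without communication.

**Lemma 1.** *Let $b_k=\lambda(d-1)/|\mathcal A_{s_k}|$. Then $b_k\le\rho p_k$ and*

$$
\Omega(y)\le\sum_{i=1}^d\Big|\sum_{k\in\mathcal A_i}b_ky_k\Big|\le\rho\sum_kp_k|y_k|. \tag{2}
$$

*If every $f_k$ is convex, then $H$ is $\mu$-strongly convex. If $m_k\le f_k$ for all $k$, then*

$$
H\ \le\ (1+\rho)\langle p,f\rangle+\psi[m]\ \le\ H+2\rho\langle p,f-m\rangle. \tag{3}
$$

The middle expression in (3) is a sum of losses with fixed weights, plus a function that the server knows. It therefore needs no ranks.

The price of using stale tangents is $2\rho$ times their error at $\theta^*$. A gradient step on $(1+\rho)\langle p,f\rangle$ gains $1+\rho$ times the error of the fresh tangents at $\theta^*$, a term that the usual convexity argument discards. Since $1+\rho>2\rho$, the gain made when a tangent is computed pays for its later use. This cancellation is the main new step.

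**Example 1.** Take two equally weighted devices in separate groups, with losses $\frac12(\theta-1)^2$ and $\frac12(\theta+1)^2$. Then $H(\theta)=\frac12(\theta^2+1)+2\lambda|\theta|$. For every $\lambda>0$ the minimizer lies at the kink, so ties cannot be ignored.

### 3.1. Algorithm

Let $\pi_k$ be the probability that device $k$ participates in a round. A *gradient estimate* of $f_k$ at $x$ is the average of $E$ fresh stochastic gradients of $F_k$ at $x$, minus $\mu x$.

> **Algorithm 1: `GIFAIR-ACT`**
>
> **Input:** initial point $\theta_0$, number of rounds $C$, step parameters $\eta_t$.
>
> **Initialization:** Set $z_0=\theta_0$. Each device sets $v_k=\theta_0$, and reports $f_k(\theta_0)$ and a gradient estimate $h_k$ at $\theta_0$. Set $\hat m_k(x)=f_k(\theta_0)+\langle h_k,x-\theta_0\rangle$.
>
> **For** $t=0,\dots,C-1$:
>
> 1. Send $w_t=(1-\eta_t)\theta_t+\eta_tz_t$ to the sampled set $\mathcal S_t$.
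> 2. Each $k\in\mathcal S_t$ returns $f_k(w_t)$, a gradient estimate $g_k$ at $w_t$, and a gradient estimate $g_k'$ at $v_k$.
> 3. The server computes
> $$g=(1+\rho)\sum_kp_kh_k+\sum_{k\in\mathcal S_t}\frac{p_k}{\pi_k}\big[(1+\rho)(g_k-h_k)+g_k-g_k'\big],$$
> $$z_{t+1}=\arg\min_x\Big\{\langle g,x\rangle+\psi[\hat m](x)+\frac{\mu}{2\eta_t}\|x-z_t\|^2\Big\},$$
> $$\theta_{t+1}=(1-\eta_t)\theta_t+\eta_tz_{t+1}.$$
> 4. For each $k\in\mathcal S_t$, put $\alpha_k=\eta_t/(\delta\pi_k)$. Set $v_k\leftarrow w_t$, $h_k\leftarrow g_k$ and
> $$\hat m_k\leftarrow(1-\alpha_k)\hat m_k+\alpha_k\big[f_k(w_t)+\langle g_k,\cdot-w_t\rangle\big].$$
>
> **Return** $\theta_C$.

**Remark 1.** The minimization in Step 3 is dual to a convex quadratic program in $d$ variables, over the convex hull of the permutations of $(1-d,3-d,\dots,d-1)$. We assume that it is solved exactly. With exact gradients $g_k'=h_k$, so each contact needs only one gradient.

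**Remark 2.** The devices need not initialize simultaneously. The server can broadcast $\theta_0$ until each device has appeared, which takes $O(\log K/\min_k\pi_k)$ rounds in expectation.

### 3.2. Convergence Guarantees

**Assumption 1.** Every $F_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2.** Given the past and $\mathcal S_t$, the stochastic gradients drawn in a round are independent and unbiased. Those of device $k$ have variance at most $\sigma_k^2$. The same holds at initialization. A participating device evaluates its own loss exactly, as in `GIFAIR-FL`.

**Assumption 3.** The set $\mathcal S_t$ is independent of the past. It satisfies $\mathbb P(k\in\mathcal S_t)=\pi_k>0$ and $\mathbb P(j,k\in\mathcal S_t)\le\pi_j\pi_k$ for $j\ne k$.

Assumption 3 covers full participation, independent availability, and uniform sampling without replacement. It also covers the set of devices seen in $S$ independent draws from $p$, because $(1-p_j-p_k)^S\le(1-p_j)^S(1-p_k)^S$.

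Define

$$
\Lambda=\max\Big\{\max_k\frac1{\delta\pi_k},\ \ 12\max_k\frac{\sqrt{\kappa p_k}}{\pi_k},\ \ 4\sqrt\kappa\Big\},\qquad
\Delta_0=H(\theta_0)-H^*+2L\|\theta_0-\theta^*\|^2,
$$

$$
V=\frac1E\sum_k\frac{p_k^2\sigma_k^2}{\pi_k},\qquad \mathcal V=\Big(1+\frac{15d\rho^2}{\delta}\Big)V.
$$

**Theorem 1.** *Let Assumptions 1–3 hold and $0\le\lambda<\lambda_{\max}$. With $\eta_t=\big(\Lambda+\frac18\max\{t-C/2,0\}\big)^{-1}$, Algorithm 1 satisfies*

$$
\mathbb E\,H(\theta_C)-H^*\le\Big(\Delta_0+\frac{832\,\mathcal V}{\mu}\Big)\exp\Big(-\frac{C}{16\Lambda}\Big)+\frac{13312\,\mathcal V}{\mu C}.
$$

The constants have not been optimized. Substituting $p_k=1/K$ and $\pi_k=S/K$ gives the following.

**Corollary 1.** *Suppose that $p_k=1/K$, $\sigma_k=\sigma$, and $S$ devices are sampled uniformly without replacement. Then the expected error is at most $\epsilon$ after*

$$
O\left(\Big(\frac K{\delta S}+\frac{\sqrt{K\kappa}}S+\sqrt\kappa\Big)\log\Big(2+\frac{\Delta_0+\mathcal V/\mu}{\epsilon}\Big)+\Big(1+\frac{d\rho^2}\delta\Big)\frac{\sigma^2}{\mu SE\epsilon}\right)
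$$

*rounds.*

**Remark 3.** With equal weights and full participation, the last term of Theorem 1 is $O(\sigma^2/(\delta\mu T))$ for every $d\le K$. Compared with the bound of Yue et al., this term has lost the factors $E^2$ and $\kappa$. The quantities $G$ and $\Gamma_{\max}$ do not appear at all.

For finite datasets, neither the noise term nor repeated evaluation of the full local loss is necessary.

**Corollary 2.** *In the setting of Corollary 1, suppose that $F_k=J^{-1}\sum_{j=1}^JF_{kj}$, where each minibatch loss $F_{kj}$ satisfies Assumption 1. After one initial pass over the data, let each sampled device evaluate the loss and gradient of one uniformly random minibatch. Then the expected error can be brought below $\epsilon$ in*

$$
O\left(\Big(\frac{KJ}{\delta S}+\frac{\sqrt{KJ\kappa}}S+\sqrt\kappa\Big)\log\Big(2+\frac{\Delta_0}\epsilon\Big)\right)
$$

*rounds, for every number of groups.*

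**Proof.** Regard each pair $(k,j)$ as a device in group $s_k$, with weight $1/(KJ)$ and exact gradients. This changes neither $H$ nor $\lambda_{\max}$. Each pair participates with probability $S/(KJ)$. Pairs on the same device exclude each other, and pairs on different devices inherit the inequality in Assumption 3. Theorem 1 now applies with $V=0$. ∎

### 3.3. Lower Bounds

A *span method* starts from $0$. Every vector formed by the server or a device is a linear combination of vectors that it has received and gradients that it has computed. The coefficients are arbitrary, and devices may compute any number of local gradients. A round consists of messages from the server to the sampled devices, followed by their replies. Algorithm 1 with exact gradients and $\theta_0=0$ is a span method.

**Theorem 2.** *Consider the setting of Corollary 1, with $K\ge4$, $\kappa\ge2$, groups of equal size, and any $0\le\lambda<\lambda_{\max}$. Allow one initial round with all devices. Let $\hat\theta$ be the server's output after $C$ further rounds.*

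*(a) Put $\Lambda_0=\max\{K/S,\ \sqrt{K\kappa}/(4S),\ \sqrt\kappa/12\}$. There are losses on $\ell^2$ that satisfy Assumption 1 and have $\Delta_0>0$, such that every span method with exact gradients obeys*

$$
\mathbb E\,H(\hat\theta)-H^*\ge\frac{\Delta_0}{20\kappa(K+1)^2}\Big(1-\frac1{\Lambda_0}\Big)^C\qquad\text{for all }C.
$$

*(b) Let $C\ge K/S$. Consider any method that uses one exact loss and at most $2E$ stochastic gradients per contact. There is a distribution over instances satisfying Assumptions 1 and 2 on which its average error is at least $\sigma^2/(32\mu SEC)$.*

**Remark 4.** In this setting $\Lambda\le48\Lambda_0/\delta$. For fixed $\rho<1$ and $\Lambda_0\ge2$, the exponent in Theorem 1 is therefore optimal among span methods up to a constant factor. If $\kappa\ge K/\delta^2$, that factor does not depend on $\rho$. Part (b) matches the noise term whenever $d\rho^2/\delta=O(1)$.

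### 3.4. Discussion and Limitations

Two factors in the upper bound are not matched by Theorem 2.

- We do not know whether the factor $1/\delta$ on $K/S$ is needed under partial participation. With full participation and exact gradients it is not needed, by Lan and Zhang (2023), and we claim no improvement in that case.
- The noise term carries the factor $1+d\rho^2/\delta$. For individual fairness with general stochastic gradients, we therefore do not claim optimal sample complexity.

Our bounds count communication and device computation, but not the server's quadratic programs. We do not treat the non-convex or personalized settings.

## 4. Conclusion

For strongly convex losses and a penalty that is a fixed fraction of $\lambda_{\max}$, the GIFAIR-FL objective admits the same accelerated linear rate under partial participation as the ordinary average loss. The server needs neither current ranks nor smoothing, because cached tangents give an upper model whose error is repaid by the gradient steps. The sharp complexity as $\lambda$ approaches $\lambda_{\max}$ remains open.

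## Appendix: Detailed Proofs

### A.1. Proof of Lemma 1

The definition of $\lambda_{\max}$ gives $b_k\le\rho p_k$. Each group occurs in $d-1$ pairs, so $\Omega(y)\le\lambda(d-1)\sum_i|\bar y_i|$. This proves (2).

By (2) and $\rho<1$, the convex function $y\mapsto\langle p,y\rangle+\Omega(y)$ is nondecreasing in each coordinate. Its composition with $f$ is therefore convex, and $H$ is $\mu$-strongly convex.

The middle expression in (3), minus $H$, equals $\rho\langle p,f-m\rangle+\Omega(m)-\Omega(f)$. Moreover, $|\Omega(m)-\Omega(f)|\le\Omega(f-m)\le\rho\langle p,f-m\rangle$. This proves (3). ∎

### A.2. Convergence (Proof of Theorem 1)

Within a round we drop the index $t$ and mark updated quantities by $+$. Write $I_k=\mathbf 1\{k\in\mathcal S_t\}$ and $\gamma=\eta/\delta$. Since $\eta\le1/\Lambda$, we have $\eta\le1/4$ and $\alpha_k=\gamma/\pi_k\le1$. By induction, all iterates and stored slopes have finite second moments, so the expectations below are finite.

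Let $D_k(x,y)=f_k(x)-f_k(y)-\langle\nabla f_k(y),x-y\rangle$. The function $f_k$ is convex and $(L-\mu)$-smooth. Hence (Nesterov 2004, Theorem 2.1.5)

$$
\frac1{2L}\|\nabla f_k(x)-\nabla f_k(y)\|^2\le D_k(x,y)\le\frac{L-\mu}2\|x-y\|^2. \tag{4}
$$

Define $m_k$ by the same recursion as $\hat m_k$, at the same query points, but with exact gradients. It is a convex combination of tangents, so $m_k\le f_k$. Put $n_k=\hat m_k-m_k$ and

$$
Q(x)=(1+\rho)\langle p,f(x)\rangle+\sum_kp_kD_k(x,v_k),\qquad M=Q+\psi[m].
$$

The Bregman divergence of $Q$ is $(2+\rho)\sum_kp_kD_k$. We track the nonnegative numbers

$$
W=\mathbb E\langle p,f(\theta^*)-m(\theta^*)\rangle,\qquad U_k=\mathbb E D_k(\theta^*,v_k),\qquad R_k=\mathbb E D_k(\theta^*,w),
$$

$$
X=\sum_kp_k^2\,\mathbb E\|\nabla n_k\|^2,\qquad Z=\sum_kp_k^2\,\mathbb E\,n_k(\theta^*)^2.
$$

Lemma 1 gives

$$
M\ge H,\qquad \mathbb E M(\theta^*)-H^*\le2\rho W+\sum_kp_kU_k. \tag{5}
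$$

**Part I: Bounding the Error of the Gradient Estimate.** Put

$$a_k=\nabla f_k(w)-\nabla f_k(v_k),\qquad \zeta_k=h_k-\nabla f_k(v_k).$$

Both are determined by the past. The vector $\zeta_k$ is the noise from the last contact, so $\mathbb E\|\zeta_k\|^2\le\sigma_k^2/E$. Let $\xi_k$ and $\xi_k'$ be the noises in $g_k$ and $g_k'$. Then

$$
e:=g-\nabla Q(w)=\sum_k\Big(\frac{I_k}{\pi_k}-1\Big)y_k+\sum_k\frac{I_kp_k}{\pi_k}\big[(2+\rho)\xi_k-\xi_k'\big],
$$

where $y_k=p_k[(2+\rho)a_k-(1+\rho)\zeta_k]$. Given the past, the two sums are centered and uncorrelated.

Let $\Sigma$ be the covariance matrix of $(I_k/\pi_k)_k$. It is positive semidefinite, its off-diagonal entries are nonpositive, and $\Sigma_{kk}\le1/\pi_k$. Therefore

$$
\sum_{j,k}\Sigma_{jk}\langle y_j,y_k\rangle\le2\sum_k\Sigma_{kk}\|y_k\|^2-\sum_{j,k}\Sigma_{jk}\|y_j\|\|y_k\|\le2\sum_k\frac{\|y_k\|^2}{\pi_k}.
$$

Also $\|y_k\|^2\le p_k^2(18\|a_k\|^2+8\|\zeta_k\|^2)$. The second sum in $e$ has second moment at most $10V$. Hence

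$$
\mathbb E\|e\|^2\le36\sum_k\frac{p_k^2}{\pi_k}\mathbb E\|a_k\|^2+26V. \tag{6}
$$

**Part II: Bounding the Error of the Table.** The table noise obeys

$$
n_k^+(x)=(1-\alpha_kI_k)\,n_k(x)+\alpha_kI_k\langle\xi_k,x-w\rangle.
$$

By Assumptions 2 and 3, for $j\ne k$,

$$
\mathbb E[n_j^+(\theta^*)n_k^+(\theta^*)]=\mathbb E[(1-\alpha_jI_j)(1-\alpha_kI_k)]\ \mathbb E[n_j(\theta^*)n_k(\theta^*)].
$$

These cross moments vanish initially, so they vanish in every round. The same argument applies to $\mathbb E\langle\nabla n_j,\nabla n_k\rangle$. Since $\mathbb E(1-\alpha_kI_k)^2\le1-\gamma$ and $\alpha_k^2\pi_k=\gamma^2/\pi_k$, we also have

$$
X^+\le(1-\gamma)X+\gamma^2V,\qquad Z^+\le(1-\gamma)Z+\gamma^2V\,\mathbb E\|w-\theta^*\|^2. \tag{7}
$$

Let $N=\psi[\hat m]-\psi[m]$. Put $c^0=\rho p$, and $c^i_k=b_k\mathbf 1\{k\in\mathcal A_i\}$ for $1\le i\le d$. By (2), $|N(x)|\le\sum_{i=0}^d|\langle c^i,n(x)\rangle|$. Since $n$ is affine,

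$$
N(\theta^*)-N(z^+)\le2P+P'\|z^+-\theta^*\|,
$$

where $P=\sum_{i=0}^d|\langle c^i,n(\theta^*)\rangle|$ and $P'=\sum_{i=0}^d\|\sum_kc_k^i\nabla n_k\|$.

Set $\nu=3d\rho^2$. We have $\sum_i(c_k^i)^2\le2\rho^2p_k^2$ and $2(d+1)\le3d$. The Cauchy–Schwarz inequality and the vanishing cross moments therefore give $\mathbb EP^2\le\nu Z$ and $\mathbb EP'^2\le\nu X$. By Young's inequality,

$$
\mathbb E[N(\theta^*)-N(z^+)]\le2\sqrt{\nu Z}+\frac{\nu X}\mu+\frac\mu4\mathbb E\|z^+-\theta^*\|^2. \tag{8}
$$

**Part III: Progress in One Round.** Put $u=z^+-z$. Then

$$\theta^+-w=\eta u,\qquad \theta^+=(1-\eta)\theta+\eta\theta^*+\eta(z^+-\theta^*).$$

Expand $Q(\theta^+)$ around $w$. Bound the tangent of $Q$ by $Q$ at the point $\theta$, and keep its exact error at $\theta^*$. Together with the convexity of $\psi[m]$, this gives

$$
M(\theta^+)\le(1-\eta)M(\theta)+\eta M(\theta^*)-\eta(2+\rho)\sum_kp_kD_k(\theta^*,w)+\tfrac32L\eta^2\|u\|^2+\eta Y, \tag{9}
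$$

where $Y=\langle\nabla Q(w),z^+-\theta^*\rangle+\psi[m](z^+)-\psi[m](\theta^*)$.

The objective in Step 3 is $(\mu+\mu/\eta)$-strongly convex. Comparing its values at $z^+$ and $\theta^*$ yields

$$
\eta Y\le\frac\mu2\|z-\theta^*\|^2-\frac\mu2(1+\eta)\|z^+-\theta^*\|^2-\frac\mu2\|u\|^2-\eta\langle e,z^+-\theta^*\rangle+\eta[N(\theta^*)-N(z^+)]. \tag{10}
$$

Step 4 then changes $M$ in two ways. The following bounds hold for every outcome, so the dependence of $\theta^+$ on $\mathcal S_t$ causes no difficulty.

First, the table changes by

$$
\omega_k:=m_k^+(\theta^+)-m_k(\theta^+)=\alpha_kI_k\big[f_k(\theta^+)-m_k(\theta^+)-D_k(\theta^+,w)\big]\ge-\tfrac L2\eta^2\|u\|^2.
$$

By (2), the value $\psi[m](\theta^+)$ increases by at most $\rho\sum_kp_k(|\omega_k|-\omega_k)\le L\eta^2\|u\|^2$.

Second, $v_k$ is replaced by $w$ for each sampled $k$. By (4), $\|a_k\|^2\le4L[D_k(\theta^+,w)+D_k(\theta^+,v_k)]$. Hence

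$$
D_k(\theta^+,w)-D_k(\theta^+,v_k)\le2D_k(\theta^+,w)-\frac{\|a_k\|^2}{4L}\le L\eta^2\|u\|^2-\frac{\|a_k\|^2}{4L}.
$$

The two changes together give

$$
M^+(\theta^+)\le M(\theta^+)+2L\eta^2\|u\|^2-\frac1{4L}\sum_kI_kp_k\|a_k\|^2. \tag{11}
$$

Combine (9)–(11) and take expectations. Since $e$ is centered given the past,

$$
-\eta\,\mathbb E\langle e,z^+-\theta^*\rangle=-\eta\,\mathbb E\langle e,u\rangle\le\frac\mu4\mathbb E\|u\|^2+\frac{\eta^2}\mu\mathbb E\|e\|^2.
$$

The total coefficient of $\mathbb E\|u\|^2$ is $\frac72L\eta^2-\frac\mu4$. It is nonpositive because $\eta\le1/(4\sqrt\kappa)$. By (6), the total coefficient of $\mathbb E\|a_k\|^2$ is

$$\frac{36\eta^2p_k^2}{\mu\pi_k}-\frac{\pi_kp_k}{4L}.$$

It is nonpositive because $\eta\le\pi_k/(12\sqrt{\kappa p_k})$. Using (5) and (8), we obtain

$$
\begin{aligned}
&\mathbb E[M^+(\theta^+)-H^*]+\frac\mu2\Big(1+\frac\eta2\Big)\mathbb E\|z^+-\theta^*\|^2\\
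&\quad\le(1-\eta)\,\mathbb E[M(\theta)-H^*]+\frac\mu2\mathbb E\|z-\theta^*\|^2+\eta\Big[2\rho W+\sum_kp_kU_k-(2+\rho)\sum_kp_kR_k\Big]+\eta\mathcal E,
\end{aligned} \tag{12}
$$

where $\mathcal E=2\sqrt{\nu Z}+\nu X/\mu+26\eta V/\mu$.

**Part IV: Cancelling the Stale Terms.** The sampled set is independent of the past, so

$$
W^+=(1-\gamma)W+\gamma\sum_kp_kR_k,\qquad U_k^+=(1-\pi_k)U_k+\pi_kR_k.
$$

Put $A=\delta(2\rho+\delta/2)$ and $B_k=\eta(1+\delta/2)/\pi_k$. Both are at most $2\delta$, and

$$A\gamma+B_k\pi_k=\eta(1+2\rho+\delta)=\eta(2+\rho).$$

Add $AW^++\sum_kp_kB_kU_k^+$ to both sides of (12). The terms $R_k$ cancel exactly. On the right, the coefficient of $W$ becomes $A-\eta\delta/2\le(1-\eta/4)A$. The coefficient of $p_kU_k$ becomes $B_k-\eta\delta/2\le(1-\eta/4)B_k$.

With all quantities taken at round $t$, define

$$
\Phi_t=\mathbb E[M(\theta_t)-H^*]+\frac\mu2\Big(1+\frac{\eta_t}2\Big)\mathbb E\|z_t-\theta^*\|^2+AW+\sum_kp_kB_kU_k.
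$$

Every term is nonnegative. The coefficients do not increase with $t$, because $\eta_t$ does not. Also $1\le(1-\eta/4)(1+\eta/2)$. Consequently

$$
\Phi_{t+1}\le(1-\eta_t/4)\,\Phi_t+\eta_t\mathcal E_t. \tag{13}
$$

By (5) and strong convexity, $\mathbb E\|\theta_t-\theta^*\|^2\le2\Phi_t/\mu$. The same bound holds for $z_t$, and hence for their convex combination:

$$\mathbb E\|w_t-\theta^*\|^2\le2\Phi_t/\mu. \tag{14}$$

Initially $M(\theta_0)=H(\theta_0)$. By (4) and $A,B_k\le2$, we get $\Phi_0\le\Delta_0$. Since $\pi_k\le1$, we also have $X_0\le V$ and $Z_0\le V\|\theta_0-\theta^*\|^2\le2V\Phi_0/\mu$.

**Part V: Proving Convergence.** The step schedule follows an idea of Stich (2019). It satisfies $1/\eta_{t+1}\le1/\eta_t+1/8$, so $\eta_{t+1}\ge(1-\eta_t/8)\eta_t$. Define

$$
\beta_t=\Big(\Delta_0+\frac{832\mathcal V}\mu\Big)\prod_{s<t}\Big(1-\frac{\eta_s}8\Big)+\frac{832\,\eta_t\mathcal V}\mu.
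$$

Then $\beta_{t+1}\ge(1-\eta_t/8)\beta_t$. Since $V\le\mathcal V$ and $\nu V/\delta\le\mathcal V/5$,

$$
\frac{26\eta_tV}\mu\le\frac{\beta_t}{32},\qquad\frac{\nu\gamma_tV}\mu\le\frac{\beta_t}{4096},\qquad\frac{\nu V}\mu\le\frac{\beta_0}{4096}. \tag{15}
$$

We prove by induction that

$$
\Phi_t\le\beta_t,\qquad\frac{\nu X_t}\mu\le\frac{\beta_t}{32},\qquad\nu Z_t\le\frac{\beta_t^2}{1024}.
$$

For $t=0$, these follow from the initial bounds and the last inequality in (15). Suppose that they hold at $t$. Then $\mathcal E_t\le\beta_t/8$, so (13) gives $\Phi_{t+1}\le(1-\eta_t/8)\beta_t\le\beta_{t+1}$. By (7), (14) and (15),

$$
\frac{\nu X_{t+1}}\mu\le(1-\gamma_t)\frac{\beta_t}{32}+\gamma_t\frac{\beta_t}{4096}\le\Big(1-\frac{\gamma_t}2\Big)\frac{\beta_t}{32},
$$

$$
\nu Z_{t+1}\le(1-\gamma_t)\frac{\beta_t^2}{1024}+\gamma_t\frac{\beta_t^2}{2048}=\Big(1-\frac{\gamma_t}2\Big)\frac{\beta_t^2}{1024}.
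$$

Since $\gamma_t\ge\eta_t$, we have $1-\gamma_t/2\le(1-\eta_t/8)^2$. This completes the induction.

Finally, $\mathbb EH(\theta_C)-H^*\le\Phi_C\le\beta_C$. At least $C/2$ of the steps equal $1/\Lambda$, and $\eta_C\le16/C$. Substituting these facts into $\beta_C$ proves the theorem. ∎

### A.3. Lower Bounds (Proof of Theorem 2)

**Part I: Communication.** We divide the quadratic chain of Nesterov (2004) between devices, following Arjevani and Shamir (2015) and Woodworth and Srebro (2016). We then add offsets that fix the order of the group losses.

Put $q_k=\frac1K+\frac{\lambda d}K(2s_k-d-1)$. This is a probability vector, and $q_k\ge1/K$ for at least $K/2$ devices. We have $H\ge\sum_kq_kF_k$ everywhere, with equality wherever $L_1\le\dots\le L_d$.

Fix $j\in\{1,\lfloor K/4\rfloor\}$. Among the devices with $q_k\ge1/K$, choose disjoint sets $\mathcal B_0$ and $\mathcal B_1$ of size $j$. For $x=(x_1,x_2,\dots)\in\ell^2$, set $x_0=1$ and

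$$
\phi_b(x)=\frac14\sum_{i\ge0,\ i\equiv b\ (\mathrm{mod}\ 2)}(x_i-x_{i+1})^2,\qquad b\in\{0,1\}.
$$

Both functions are convex and $1$-smooth. For a constant $\tau>0$, define

$$
F_k(x)=\frac\mu2\|x\|^2+\tau s_k+\frac{L-\mu}{Kq_k}\sum_{b=0}^1\mathbf 1\{k\in\mathcal B_b\}\,\phi_b(x).
$$

These losses satisfy Assumption 1. The first-order conditions show that $\sum_kq_kF_k$ is minimized at $\theta^*=(r,r^2,\dots)$, where $r\in(0,1)$ solves

$$\frac{(1-r)^2}r=\frac{2K}{j(\kappa-1)}.$$

Since $\kappa\ge2$, it follows that $r\ge1/(2K+2)$ and $1-r^2\le4\sqrt{K/(j\kappa)}$.

Choose $\tau$ so large that $L_1\le\dots\le L_d$ at both $0$ and $\theta^*$. Then $\theta^*$ also minimizes $H$. Moreover $H(0)-H^*\le\frac L2\|\theta^*\|^2$, so $\Delta_0\le\frac52L\|\theta^*\|^2$.

Let $\mathcal X_i$ be the span of the first $i$ coordinate vectors. Call the devices in $\mathcal B_{i\bmod2}$ the *owners* of link $i$. The gradient of a non-owner maps $\mathcal X_i$ into itself. The gradient of an owner maps $\mathcal X_{i+1}$ into itself. Suppose that all the server's vectors so far lie in $\mathcal X_i$. They remain there until an owner of link $i$ participates, and after that round they lie in $\mathcal X_{i+1}$.

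Start a counter at $i_0=1$ after the initial round, and increase it whenever an owner of the current link participates. In each round this has conditional probability at most $\chi=\min\{1,jS/K\}$. Hence

$$\mathbb E\,r^{2i_C}\ge r^2\big(1-\chi(1-r^2)\big)^C.$$

The output lies in $\mathcal X_{i_C}$. By strong convexity,

$$
\mathbb EH(\hat\theta)-H^*\ge\frac\mu2\|\theta^*\|^2\,\mathbb E\,r^{2i_C}\ge\frac{\Delta_0}{20\kappa(K+1)^2}\big(1-\chi(1-r^2)\big)^C.
$$

For $j=1$, we have $\chi(1-r^2)\le\min\{S/K,\ 4S/\sqrt{K\kappa}\}$. For $j=\lfloor K/4\rfloor\ge K/8$, we have $\chi(1-r^2)\le12/\sqrt\kappa$. The better of the two choices proves (a).

**Part II: Noise.** Let $N_0=K+SC\le2SC$ be the number of contacts. Put $N_1=2EN_0$ and $n=2N_0$. Draw $a\sim\mathcal N\big(0,\frac{\sigma^2}{nN_1}I_n\big)$. Give every device the loss $\frac\mu2\|x\|^2-\langle a,x\rangle$, with independent gradient noise $\mathcal N(0,\frac{\sigma^2}nI_n)$. The penalty vanishes, so

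$$H(x)-H^*=\frac{\|\mu x-a\|^2}{2\mu}.$$

A stochastic gradient is equivalent to a noisy observation of $a$, wherever it is queried. We may therefore reveal all $N_1$ such observations in advance. The posterior of $a$ is then Gaussian with covariance $\frac{\sigma^2}{2nN_1}I_n$.

Each exact loss reveals one linear functional of $a$, chosen from the past. After $N_0$ such queries, the posterior covariance is $\frac{\sigma^2}{2nN_1}$ times an orthogonal projection of rank at least $n/2$. Thus $\mathbb E\|\mu\hat\theta-a\|^2\ge\sigma^2/(4N_1)$. Since $N_1\le4SEC$, this proves (b). ∎
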